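\documentclass[journal, twocolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\mathbf{\overline x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\mb}{\overline m}
\newcommand{\kb}{\overline k}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the common structure of any two \\ sparse representations of noisy signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe how two sparse representations of the same signal are related when nothing is assumed about the dictionaries, the coefficients, or the noise. Modulo one low-dimensional subspace, every approximate identity between two sparse codes breaks into blocks taken from a short fixed list, and the total squared error at most doubles. This structure theorem has two sharp consequences. The first holds for arbitrarily correlated data and needs no ground truth. For moderately overcomplete dictionaries, a code that uses $k$ of $m$ well-distributed elements and has support entropy $H$ shares on average at least $3H/\log m - k - \kb$ features with every accurate code of sparsity $\kb$, up to lower-order terms. The second classifies the recodings available at every polynomial dictionary size. For fixed $s \geq 2$ and $t$, the size at which $s$ random elements of an orthonormal dictionary can be irreducibly exchanged for $t$ others is $m^{1+(s-1)/t}$, up to a constant factor. Polynomially many samples make both guarantees uniform over all competing dictionaries.
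\end{abstract}

\section{Introduction}\label{Intro}
\IEEEPARstart{D}{ifferent} algorithms trained to code natural images sparsely tend to find similar features \cite{Olshausen96, Donoho01}. The agreement is not universal, however. Sparse autoencoders trained on one dataset may have only some of their features in common \cite{Paulo25}, and setting the sparsity level too high corrupts some features while sparing others \cite{Chanin25}. We ask how much two sparse codes of the same data must agree, and what form their disagreement can take.

Classical uniqueness theorems answer this question for exact codes of equal size and sparsity \cite{Georgiev05, Aharon06, Hillar15, Spielman12, Cohen19}. Our starting point is the work of Garfinkle and Hillar \cite{GH19}, who proved stability under noise with no condition on the competing dictionary other than its size. They traced uniqueness to the hypergraph of supports present in the data. Their theorem requires a common sparsity $k$, many samples in general position on each support, and, for $k \geq 2$, a competitor less than twice as large as the original.

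Later work has relaxed some of these requirements. Awasthi and Vijayaraghavan \cite{Awasthi18} treat general supports with random coefficients. Nelson, Karaletsos, and Locatello \cite{Nelson26} compare two near-isometric dictionaries of equal size and sparsity. Peng, Kleinberg, and Garg \cite{Peng26} show that, for sufficiently rich coefficients, a well-conditioned exact competitor cannot be sparser than the original and cannot be smaller unless its sparsity doubles. They also recover frequent features from undersized dictionaries of the correct sparsity. To our knowledge, no published result addresses the following question in full.

\begin{problem}\label{Prob}
Let $\A \in \R^{n \times m}$ and $\B \in \R^{n \times \mb}$ be arbitrary. Describe the pairs of sparse codes $\x, \xb$ with small discrepancy
\begin{align*}
\varepsilon := \|\A\x - \B\xb\|_2 .
\end{align*}
\end{problem}

If both codes reconstruct a signal to within $\eta$, then $\varepsilon \leq 2\eta$. Neither dictionary need have generated that signal.

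Two ambiguities now join the familiar ones of labelling and scale. First, for any vector $\mathbf{v}$, the dictionary $[\A_1 + \mathbf{v}, \ldots, \A_m + \mathbf{v}, \mathbf{v}]$ represents $\A\x$ with at most one extra nonzero coefficient, although it may have no column in common with $\A$. Agreement can therefore be expected only modulo a subspace. Second, a few columns can be recoded among themselves, as when $\A_1, \A_2$ are replaced by $\A_1 \pm \A_2$. We shall prove that, in a quantitative sense, there are no other ambiguities.

We need some notation. Index the $u := m + \mb$ columns of the two dictionaries by the disjoint union $E := [m] \sqcup [\mb]$. A set $X = S \sqcup T \subseteq E$ has \emph{type} $(|S|,|T|)$, and its part of the discrepancy is
\begin{align*}
\rr_X := \sum_{j \in S} x_j \A_j - \sum_{\ell \in T} \overline x_\ell \B_\ell .
\end{align*}
Write $\|\y\|_V$ for the Euclidean distance from $\y$ to a subspace $V$. Throughout, $k := \|\x\|_0$ and $\kb := \|\xb\|_0$, and an integer $K \geq 2$ is an upper bound on $k + \kb$.

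\begin{definition}\label{BlockDef}
A \textbf{block system} for $(\A,\B)$ consists of a subspace $V \subseteq \R^n$ and a partition $\mathcal{P}(U)$ of each $U \subseteq E$ with $|U| \leq K$, such that all pairs $(\x,\xb)$ supported in $U$ satisfy
\begin{align}\label{BlockIneq}
\sum_{X \in \mathcal{P}(U)} \|\rr_X\|_V^2 \leq 2\, \|\A\x - \B\xb\|_2^2 .
\end{align}
The parts are called \textbf{blocks}, and $\mathcal{C} \subseteq 2^E$ denotes the hypergraph of all blocks.
\end{definition}

Inequality \eqref{BlockIneq} says that codes which agree in total also agree block by block. It holds trivially if $V = \R^n$, or if no set is ever subdivided. Our main result (Thm.~\ref{Main}) is that $V$ and $\mathcal{C}$ can always be made small together.

From it we derive an inequality (Thm.~\ref{Entropy}) in which the entropy of the supports takes the place of the hypergraph condition of \cite{GH19}. We then determine which types of block can occur at each dictionary size (Thms.~\ref{Types} and~\ref{Converse}), and show that polynomially many samples suffice (Thm.~\ref{Samples}). These results are stated in Sec.~\ref{Results}. They are proved in Sec.~\ref{Proofs} from a lemma on random sets of columns (Lem.~\ref{MainLemma}), whose proof is in the Appendix. Sec.~\ref{Discussion} discusses their scope and limitations.

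\section{Results}\label{Results}

Given weights $w_e > 0$ for $e \in E$, write $w^X := \prod_{e \in X} w_e$ and $\omega := \sum_{e \in E} w_e$. Logarithms and entropies are natural.

\begin{theorem}\label{Main}
For all real matrices $\A, \B$ with $n$ rows, all $K \geq 2$, and all positive weights, there is a block system with
\begin{align}\label{Moore}
\dim V \leq 36K^7 \omega \quad \text{and} \quad \sum_{X \in \mathcal{C}} w^X \leq K\omega .
\end{align}
\end{theorem}

To interpret this, allow $V$ a dimension $d$, put $\Delta := 36K^7u/d$, and give every column weight $1/\Delta$. There are then at most $Ku\Delta^{i-1}$ blocks of size $i$. Apart from the factor $K$, this is the number of walks through $i$ vertices of a $\Delta$-regular graph on $E$, the count behind the Moore bound of graph theory. If $K$ and the overcompleteness $u/n$ are bounded and $d$ is a fixed fraction of $n$, then $\Delta$ is bounded. In that case $O(n)$ blocks account for every approximate identity of length at most $K$.

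We next ask how often a block matches one column of $\A$ with one column of $\B$. Call $\A$ \emph{$\gamma$-separated} if it has $m \geq 2$ unit columns and $|\langle \A_i, \A_j \rangle| \leq 1 - \gamma$ for $i \neq j$, where $0 < \gamma \leq 1$. Call $\x$ \emph{normalized} if its nonzero entries have magnitude at least one. (Smaller entries may be discarded and counted in $\varepsilon$.)

\begin{definition}\label{ShareDef}
A \textbf{labelling} consists of a subspace $V$, a map $\pi: [\mb] \to [m]$, and scalars $\alpha_1, \ldots, \alpha_{\mb}$. The number $\sigma$ of features \textbf{shared} by $\x$ and $\xb$ is the largest size of a set $L \subseteq \operatorname{supp} \xb$ that $\pi$ maps injectively into $\operatorname{supp} \x$, such that $\|\A_{\pi(\ell)}\|_V^2 \geq 3/4$ for $\ell \in L$ and
\begin{align}
\sum_{\ell \in L} \|x_{\pi(\ell)} \A_{\pi(\ell)} - \overline x_\ell \B_\ell\|_V^2 &\leq 2\varepsilon^2, \label{DictRec} \\
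\sum_{\ell \in L} (x_{\pi(\ell)} - \alpha_\ell \overline x_\ell)^2 &\leq 3\varepsilon^2. \label{CodeRec}
\end{align}
\end{definition}

Thus shared features have matching directions modulo $V$ and matching coefficients up to fixed scalings. For a random set $S \subseteq [m]$, let $H(S)$ be its Shannon entropy. Let $\Lambda_d$ be the sum of the $d$ largest eigenvalues of $\E \sum_{j \in S} \A_j \A_j^\top$, a matrix whose trace is $\E|S|$.

\begin{theorem}\label{Entropy}
Let $\A$ be $\gamma$-separated, let $\B$ be arbitrary, and let $d \in [m]$. There is a labelling with $\dim V \leq d$ such that every random pair $(\x,\xb)$ with $\x$ normalized and $k + \kb \leq K$ satisfies
\begin{align}\label{EntropyIneq}
\E\,\sigma \geq{}& \frac{3H(S)}{\log m} - \E\, k - \E\,\kb - \frac{48}{\gamma}\, \E\,\varepsilon^2 \nonumber \\
&- \frac{8\Lambda_d}{\gamma} - 3K\, \frac{\log(60K^7u/d)}{\log m},
\end{align}
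where $S = \operatorname{supp} \x$.
\end{theorem}

The labelling is chosen before the data, whose distribution is otherwise unrestricted. Supports may be correlated, and coefficients may be binary or adversarial.

For example, fix $\gamma$ and let $m \to \infty$. Suppose that $K$, $\mb/m$, and $\|\A\|_2$ are at most $m^{o(1)}$, and that no column of $\A$ is active with probability above $m^{-1+o(1)}$. A suitable $d = m^{1-o(1)}$ then makes the second line of \eqref{EntropyIneq} equal to $o(K)$. For independent uniform features, $H(S)/\log m$ is about $k$, and the bound is about $2k - \kb$. Correlations weaken it only through the entropy they remove. Since the signal has energy of order $k$ when its active columns are nearly orthogonal and its coefficients are of order one, the bound tolerates a constant \emph{relative} error.

The leading terms of \eqref{EntropyIneq} are optimal. Let $\A = \mathbf{I}$, and divide the coordinates into $p_1 + p_2 + p_3$ groups of three kinds, each consisting of $M$ pairs. On a pair $\mathbf{e}, \mathbf{e}'$, give $\B$ the columns $\mathbf{e}, \mathbf{e}'$ in groups of the first kind and $\mathbf{e} \pm \mathbf{e}'$ otherwise. Select one pair uniformly and independently from each group. Let $\x$ equal $(1,0)$ there in the first two kinds and $(1,1)$ in the third. The exact codes have
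\begin{align*}
k = p_1 + p_2 + 2p_3, \qquad \kb = p_1 + 2p_2 + p_3,
\end{align*}
so $3H(S)/\log m - k - \kb \to p_1$ as $M \to \infty$. For any $V$, the span of the selected pairs meets $V$ trivially except with probability at most $\dim V/M$, by \eqref{Avoid} below. When it does, $\sigma \leq p_1$.

We turn to dictionaries of any polynomial size. For $Q \geq 1$, call a random support $S$ \emph{$Q$-spread} if
\begin{align*}
\Pr[J \subseteq S] \leq (Q/m)^{|J|} \quad \text{for all } J \subseteq [m].
\end{align*}
A uniformly random $k$-subset of $[m]$ is $k$-spread.

\begin{theorem}\label{Types}
For all $\A$, $\B$, $Q \geq 1$, $\theta > 0$, and $0 < \delta < 1$, there is a block system with
\begin{align}\label{TypesDim}
\dim V \leq 144 K^8 Q^2 \delta^{-1}\, \mb^{\,1/(1+\theta)}
\end{align}
and the following property. If $S$ is $Q$-spread, then with probability at least $1-\delta$, for all $T$ with $|S| + |T| \leq K$, every block of $\mathcal{P}(S \sqcup T)$ of type $(s,t)$ with $s \geq 2$ satisfies
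\begin{align}\label{TypeRule}
s - 1 < \theta t .
\end{align}
\end{theorem}

This is optimal for every type.

\begin{theorem}\label{Converse}
Let $s \geq 2$, $t \geq 1$, $q \geq s$ be integers, and let $m = q^t$. There are a matrix $\A$ with $m$ orthonormal columns and a matrix $\B$ with $\mb = t\, m^{1+(s-1)/t}$ columns such that the following holds for every subspace $V$. All but a fraction $s(\dim V + s)/m$ of the $s$-subsets $S$ of $[m]$ admit a $t$-subset $T$ of $[\mb]$ for which the indicator vectors of $S$ and $T$ satisfy $\A\x = \B\xb$, while $\rr_X \notin V$ for every nonempty proper $X \subset S \sqcup T$.
\end{theorem}

By \eqref{BlockIneq}, such a set $S \sqcup T$ is a single block in any block system with subspace $V$. Hence the exponent in \eqref{TypesDim} cannot be lowered for any rational $\theta$. For orthonormal $\A$ and fixed $K$, the two theorems locate the threshold for type $(s,t)$ to within a constant factor. If $\mb = o(m^{1+(s-1)/t})$, a subspace of dimension $o(m)$ eliminates that type on almost all supports. At size $t\,m^{1+(s-1)/t}$, it may be impossible to eliminate.

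Different choices of $\theta$ give guarantees for individual samples. Let $\nu := m/\|\A\|_2^2$, which equals $n$ for a unit-norm tight frame.

\begin{corollary}\label{Cor}
Let $\A$ be $\gamma$-separated, let $S$ be $Q$-spread, and let $\B$ be any matrix with
\begin{align}\label{Width}
\mb \leq \left( \frac{\delta^2 \gamma\, \nu}{576 K^8 Q^3} \right)^{1+\theta}.
\end{align}
There is a labelling satisfying \eqref{TypesDim} such that, with probability at least $1 - 2\delta$, every $j \in S$ has $\|\A_j\|_V^2 \geq 3/4$ and the following hold for all normalized $\x$ with support $S$ and all $\xb$ with $k + \kb \leq K$.

\textbf{Separation:} There are $J \subseteq S$ with $|J| \geq k - 2\theta\kb$ and pairwise disjoint sets $T_j \subseteq \operatorname{supp}\xb$ such that
\begin{align*}
\sum_{j \in J} \Big\| x_j\A_j - \sum_{\ell \in T_j} \overline x_\ell \B_\ell \Big\|_V^2 \leq 2\varepsilon^2 .
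\end{align*}

\textbf{Recovery:} If $\theta = 1/3$, then $\sigma \geq 2k - \kb - 48\varepsilon^2/\gamma$.

\textbf{Sparsity:} If $\theta$ is an integer, then $\theta\kb \geq k - 3\varepsilon^2$.
\end{corollary}

The first statement remains informative when $\kb \geq 2k$, where no feature need be shared. If $\mb \leq \nu^{1+o(1)}$ and $K, Q, 1/\gamma \leq \nu^{o(1)}$, we may let $\theta \to 0$. A code with any constant multiple of $k$ nonzero entries then represents almost every active feature of $\A$ by a group of columns of its own.

The exponent $4/3$ in the second statement is optimal, by Thm.~\ref{Converse} with $(s,t) = (2,3)$.

The third statement shows that no dictionary of size $o(\nu^2)$ improves on the sparsity of $\A$ for typical exact samples, the other parameters being fixed. It also shows that, for fixed $\kb < k$, writing all binary vectors of weight $k$ in $\R^m$ as combinations of $\kb$ columns requires $\Theta(m^{\lceil k/\kb \rceil})$ columns. For the lower bound take $\theta = \lceil k/\kb \rceil - 1$. For the upper bound take all binary vectors of weight at most $\lceil k/\kb \rceil$. Zhelezov \cite{Zhelezov17} proved the additive analogue of the case $k = 3$, $\kb = 2$ over $\mathbb{F}_3$.

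Finally, the competitor may be fitted to the very samples on which it is judged.

\begin{theorem}\label{Samples}
Fix $\A$, $\mb$, the parameters above, and the law of a support $S$ with $|S| \leq K$. Let $0 < \tau < 1$, and draw
\begin{align*}
N \geq C\tau^{-2} Kn(\mb + Kn) \log(Ku)
\end{align*}
independent copies $S_1, \ldots, S_N$, where $C$ is an absolute constant. With probability at least $1 - e^{-\tau^2N}$, the following hold under the respective hypotheses, simultaneously for all $\B$ and all codes $\x_i, \xb_i$ with $\operatorname{supp} \x_i = S_i$.

Inequality \eqref{EntropyIneq} holds with sample means in place of expectations and $5\tau K$ subtracted from its right side; $H(S)$ and $\Lambda_d$ keep their population values. The conclusions of Thm.~\ref{Types} and Cor.~\ref{Cor} hold for all but fractions $\delta + \tau$ and $2\delta + \tau$ of the samples, respectively.
\end{theorem}

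\section{Proofs}\label{Proofs}

Put $\M := [\A, -\B]$, with columns indexed by $E$. Let $\M_X$ be the submatrix indexed by $X$, and $\bm{\mathcal{M}}_X$ its column span. Write $\Pi_V$ for the orthogonal projection onto $V$.

The idea behind Thm.~\ref{Main} is easiest to see for exact identities. Call a set of columns connected if it cannot be cut into two nonempty parts with independent spans. An identity on a disconnected set is a sum of two smaller identities. Now draw a random set $\Gamma$ of columns. A connected $X \subseteq \Gamma$ whose span is independent of $\bm{\mathcal{M}}_{\Gamma \setminus X}$ is a component of the matroid on $\Gamma$. Components are disjoint, so there are at most $|\Gamma|$ of them. Taking expectations bounds the number of connected sets that stay independent of $\Gamma$. Every other connected set loses rank modulo $\bm{\mathcal{M}}_\Gamma$, which can happen only $K$ times.

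This argument has several precedents. Counting connected sets by their chance of being a component is classical in percolation \cite{Kesten82}, and comparing a random set with its union with a fixed set is central to \cite{ALWZ21}. Working modulo random columns is related to cell sampling \cite{Katz00, Panigrahy10} and to pinning \cite{Montanari08, Coja20}. The main obstacle here is noise: rank is unstable, and both the condition number of $\B$ and the entries of $\xb$ are unbounded. We replace disconnectedness by the following notion.

\begin{definition}\label{SplitDef}
Let $\lambda := (3K+1)/(3K-1)$, and let $V \subseteq V'$ be subspaces. A set $X \subseteq E$ \textbf{splits from $V$ to $V'$} if it has a nonempty proper subset $Z$ such that, for all $\mathbf{c} \in \R^X$,
\begin{align}\label{Split}
\|\M_Z \mathbf{c}_Z\|_{V'}^2 + \|\M_{X \setminus Z}\mathbf{c}_{X \setminus Z}\|_{V'}^2 \leq \lambda \|\M_X \mathbf{c}\|_V^2 .
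\end{align}
\end{definition}

\begin{lemma}\label{MainLemma}
For every subspace $V$ there is a set $\Gamma \subseteq E$ with $|\Gamma| \leq 36K^6\omega$ such that the sets $X$ with $2 \leq |X| \leq K$ that do not split from $V$ to $V + \bm{\mathcal{M}}_\Gamma$ have $\sum_X w^X \leq \omega$.
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{Main}]
Starting from $V_0 = \{\mathbf{0}\}$, apply Lem.~\ref{MainLemma} repeatedly to obtain $V_0 \subseteq V_1 \subseteq \cdots \subseteq V_{K-1} =: V$. Then $\dim V \leq 36K^7\omega$.

Given a nonempty $U$ with $|U| \leq K$, start with the partition $\{U\}$. In round $i = 1, \ldots, K-1$, examine each part $X$ that has at least two elements and has not been frozen. If $X$ splits from $V_{i-1}$ to $V_i$, replace it by $Z$ and $X \setminus Z$, using the lexicographically first $Z$ that satisfies \eqref{Split}. Otherwise, freeze $X$. Let $\mathcal{P}(U)$ be the final partition.

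After round $i$, each unfrozen part has at most $K - i$ elements. Every block is therefore a singleton or one of the exceptional sets of some round. The singletons have total weight $\omega$, and each round contributes at most $\omega$. This proves \eqref{Moore}.

For codes supported in $U$, consider the sum of $\|\rr_X\|_{V_i}^2$ over the parts present after round $i$. It starts at $\varepsilon^2$ and grows by a factor of at most $\lambda$ in each round, by \eqref{Split} and because $V_{i-1} \subseteq V_i$. Since $\lambda^{K-1} \leq e^{2/3} < 2$, we obtain \eqref{BlockIneq}.
\end{proof}

We next extract a labelling from a block system. Suppose that $\A$ is $\gamma$-separated. Call $j \in [m]$ \emph{clear} if $\|\Pi_V\A_j\|_2^2 \leq \gamma/4$, and let $\zeta(S)$ count the elements of $S$ that are not clear. If $\dim V \leq d$, then
\begin{align}\label{Unclear}
\E\,\zeta(S) \leq \frac{4}{\gamma} \operatorname{tr}\Big(\Pi_V\, \E \sum_{j \in S} \A_j\A_j^\top\Big) \leq \frac{4\Lambda_d}{\gamma}.
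\end{align}
Given codes with supports $S$ and $T$, call $X \in \mathcal{P}(S \sqcup T)$ \emph{faulty} if it contains an element of $S$ that is not clear, or if $\|\rr_X\|_V^2 \geq \gamma/12$. By \eqref{BlockIneq}, the number $f$ of faulty blocks satisfies
\begin{align}\label{Faulty}
f \leq \zeta(S) + 24\varepsilon^2/\gamma .
\end{align}

\begin{lemma}\label{LabelLemma}
If $\A$ is $\gamma$-separated, every block system has a labelling with the same $V$ and the following property. Whenever $\x$ is normalized, all blocks of types $(1,0)$ and $(2,0)$ are faulty, and $\sigma$ is at least the number of non-faulty blocks of type $(1,1)$.
\end{lemma}

\begin{proof}
Let $\mathbf{a}_j$ and $\mathbf{b}_\ell$ be the projections of $\A_j$ and $\B_\ell$ onto $V^\perp$. A clear $j$ has $\|\mathbf{a}_j\|_2^2 \geq 3/4$. For distinct clear $i, j$, the Gram matrix of $\A_i, \A_j$ has least eigenvalue at least $\gamma$, while that of their projections onto $V$ has trace at most $\gamma/2$. Hence
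\begin{align}\label{Pair}
\|c\,\mathbf{a}_i + c'\mathbf{a}_j\|_2^2 \geq \tfrac{\gamma}{2}(c^2 + c'^2).
\end{align}
These two bounds prove the claim about types $(1,0)$ and $(2,0)$.

The sine of the angle between lines is a metric, since it is the spectral norm of the difference of their projections. By \eqref{Pair}, the lines through distinct clear $\mathbf{a}_j$ are at distance at least $\sqrt{\gamma/2}$. Let $\pi(\ell)$ be a clear index whose line is nearest to that of $\mathbf{b}_\ell$, and put
\begin{align*}
\alpha_\ell := \langle \mathbf{b}_\ell, \mathbf{a}_{\pi(\ell)} \rangle / \|\mathbf{a}_{\pi(\ell)}\|_2^2 .
\end{align*}
Choose both arbitrarily if $\mathbf{b}_\ell = \mathbf{0}$ or no index is clear.

Let $X = \{j,\ell\}$ be a non-faulty block of type $(1,1)$. Then $\|x_j\mathbf{a}_j - \overline x_\ell\mathbf{b}_\ell\|_2^2 < \gamma/12$ and $\|x_j\mathbf{a}_j\|_2^2 \geq 3/4$. Thus $\mathbf{b}_\ell \neq \mathbf{0}$, and its line is within $\sqrt{\gamma}/3$ of that of $\mathbf{a}_j$. As $2\sqrt{\gamma}/3 < \sqrt{\gamma/2}$, we have $\pi(\ell) = j$. Projecting onto $\mathbf{a}_j$ gives $(x_j - \alpha_\ell\overline x_\ell)^2 \leq \frac43\|\rr_X\|_V^2$. Summing over these disjoint blocks and using \eqref{BlockIneq} yields \eqref{DictRec} and \eqref{CodeRec}.
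\end{proof}

\begin{proof}[Proof of Thm.~\ref{Entropy}]
Apply Thm.~\ref{Main} with $\omega = d/(36K^7)$ and $w_e = \omega/u$, and take the labelling of Lem.~\ref{LabelLemma}. For each $S$, choose a set $T$ with $|S| + |T| \leq K$ that minimizes the number of blocks of $\mathcal{P}(S \sqcup T)$ meeting $S$. Let $\mathcal{F}(S)$ be the family of those blocks, and let $\beta(S) := |\mathcal{F}(S)|$.

We first show that high entropy forces $\beta$ to be large. For $\mathcal{F} \subseteq \mathcal{C}$, put $g(\mathcal{F}) := \prod_{X \in \mathcal{F}} \big(w^X/(K\omega)\big)$. By \eqref{Moore},
\begin{align*}
\sum_{\mathcal{F} \subseteq \mathcal{C}} g(\mathcal{F}) = \prod_{X \in \mathcal{C}} \Big(1 + \frac{w^X}{K\omega}\Big) \leq e .
\end{align*}
The family $\mathcal{F}(S)$ determines $S$ and covers at most $K$ elements. Gibbs' inequality therefore gives
\begin{align}\label{Gibbs}
H(S) &\leq 1 - \E \log g(\mathcal{F}(S)) \nonumber \\
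&\leq 1 + K\log(u/\omega) + \E\,\beta(S) \log(K\omega) \nonumber \\
&\leq K\log(60K^7u/d) + \E\,\beta(S)\log m,
\end{align}
where we used $36e^{1/K} < 60$ and $K\omega \leq m$.

Now consider the actual codes. Suppose that $b \geq \beta(S)$ of their blocks meet $S$. Of these, let $f' \leq f$ be faulty, and let $b'$ be non-faulty of type $(1,1)$. By Lem.~\ref{LabelLemma}, each of the others has at least three elements, so
\begin{align*}
k + \kb \geq 2b' + f' + 3(b - b' - f').
\end{align*}
Since $\sigma \geq b'$, it follows from \eqref{Faulty} that
\begin{align}\label{Pointwise}
\sigma \geq 3\beta(S) - 2\zeta(S) - k - \kb - 48\varepsilon^2/\gamma .
\end{align}
Take expectations and apply \eqref{Unclear} and \eqref{Gibbs}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{Types}]
Put $\rho := \mb^{\,1/(1+\theta)}$ and $c := 2KQ/\delta$. Give each column of $\A$ weight $c\rho Q/m$, and each column of $\B$ weight $\rho^{-\theta}$. Then $\omega = c\rho Q + \rho \leq 2c\rho Q$, so Thm.~\ref{Main} gives \eqref{TypesDim}.

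Suppose that $X \in \mathcal{C}$ has type $(s,t)$ with $s \geq 2$ and $\theta t \leq s-1$. It can be a block of some $\mathcal{P}(S \sqcup T)$ only if $X \cap [m] \subseteq S$. This has probability at most
\begin{align*}
(Q/m)^s = w^X (c\rho)^{-s}\rho^{\theta t} \leq \frac{w^X}{c^2\rho}.
\end{align*}
By \eqref{Moore}, the sum over all such $X$ is at most $K\omega/(c^2\rho) \leq 2KQ/c = \delta$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{Cor}]
Take the block system of Thm.~\ref{Types} and its labelling from Lem.~\ref{LabelLemma}. Each index is active with probability at most $Q/m$, so $\Lambda_d \leq dQ/\nu$. By \eqref{TypesDim}, \eqref{Width}, and \eqref{Unclear}, we have $\E\,\zeta(S) \leq \delta$. With probability at least $1 - 2\delta$, therefore, all of $S$ is clear and \eqref{TypeRule} holds. Fix such an $S$.

A block with $s \geq 2$ has $s \leq 2(s-1) < 2\theta t$. Such blocks cover at most $2\theta\kb$ elements of $S$. The blocks with $s = 1$ now give the separation statement, by \eqref{BlockIneq}.

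If $\theta = 1/3$, a block with $s \geq 2$ has $t \geq 3s - 2 \geq 2s$. In the sum $2k - \kb = \sum_X (2s - t)$, the only positive terms thus come from types $(1,1)$ and $(1,0)$, which contribute $1$ and $2$. By Lem.~\ref{LabelLemma}, the sum is at most $\sigma + 2f$. The recovery statement follows from \eqref{Faulty}.

If $\theta$ is an integer, every block not of type $(1,0)$ has $s \leq \theta t$. A block of type $(1,0)$ has $\|\rr_X\|_V^2 \geq 3/4$, so there are at most $8\varepsilon^2/3$ of them. Summing over blocks proves the sparsity statement.
\end{proof}

For the converse we use a consequence of the Cauchy--Schwarz inequality. If $G$ is an orthonormal set, then
\begin{align}\label{Avoid}
\sum_{\mathbf{g} \in G} \|\Pi_V \mathbf{g}\|_2^2 < 1 \implies V \cap \operatorname{span} G = \{\mathbf{0}\}.
\end{align}
The construction follows a walk in a de Bruijn graph \cite{deBruijn46}.

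\begin{proof}[Proof of Thm.~\ref{Converse}]
Identify $[m]$ with the words of length $t$ on $q$ letters. Take an orthonormal basis of $\R^{tm}$ consisting of vectors $\A_v$ and $\mathbf{f}^i_v$, for $v \in [m]$ and $1 \leq i < t$. Set $\mathbf{f}^0_v = \mathbf{f}^t_v = \mathbf{0}$ and $h := s - 1$.

Concatenate $j_1, \ldots, j_s \in [m]$ into one word of length $st$. For $0 \leq p \leq ht$, let $v(p)$ consist of its letters in positions $p+1, \ldots, p+t$. The words $v(p)$ with $t \mid p$ are then $j_1, \ldots, j_s$. Partition the integers of $[0,ht]$ into $I_1 = [0,h]$ and $I_i = ((i-1)h, ih]$ for $2 \leq i \leq t$. Define
\begin{align*}
\mathbf{b}^i := \mathbf{f}^i_{v(ih)} - \mathbf{f}^{i-1}_{v((i-1)h)} + \sum_{p \in I_i,\ t \mid p} \A_{v(p)} .
\end{align*}
This vector depends only on $i$ and on the $h + t$ letters in positions $(i-1)h + 1, \ldots, ih + t$. Give $\B$ one column for each choice of these data, for a total of $tq^{h+t} = t\,m^{1+h/t}$. The sum $\mathbf{b}^1 + \cdots + \mathbf{b}^t$ telescopes to $\A_{j_1} + \cdots + \A_{j_s}$.

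Suppose that the $j_i$ are distinct. Let $S$ be their set, let $T$ index the $\mathbf{b}^i$, and let $G$ consist of the basis vectors appearing in the $\mathbf{b}^i$. For a nonempty proper $X \subset S \sqcup T$, the vector $\rr_X \in \operatorname{span} G$ is nonzero. Indeed, if $X$ contains some but not all of $T$, then it contains exactly one of two consecutive $\mathbf{b}^i$, and an $\mathbf{f}$-coordinate survives. Otherwise an $\A$-coordinate survives.

Finally, draw the $j_i$ independently and uniformly. They are distinct except with probability at most $s^2/m$. Each $v(p)$ is uniform, so the sum in \eqref{Avoid} has expectation at most $s\dim V/m$. By Markov's inequality, the construction succeeds with probability at least $1 - s(\dim V + s)/m$. Conditioned on distinctness, $S$ is uniform, so at least this fraction of the sets $S$ has a successful ordering.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{Samples}]
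We use the following form of Warren's theorem \cite{Warren68, Goldberg95}: a list of $p$ real polynomials of degree at most $D$ in $v$ variables takes at most $(8eDp)^v$ sign patterns in $\{-,0,+\}^p$.

Regard the entries of $\B$ and of $\Pi_{V_1}, \ldots, \Pi_{V_{K-1}}$ as $v \leq n(\mb + Kn)$ variables. For a given round and given $X$ and $Z$, condition \eqref{Split} says that a symmetric matrix of order at most $K$ is positive semidefinite. Its entries have degree at most three, so the condition is decided by the signs of at most $2^K$ principal minors of degree at most $3K$. Whether an index is clear is decided by one more sign.

Thus the signs of at most $K(8u)^K + m$ polynomials determine all the partitions and all the clear indices. As $\B$ varies, these objects take at most $\exp(C_0vK\log(Ku))$ values, for an absolute constant $C_0$.

Each value determines three functions of $S$. One is $3\beta(S) - 2\zeta(S)$, which lies in an interval of length $5K$. The others are the indicators of the exceptional events in the proofs of Thm.~\ref{Types} and Cor.~\ref{Cor}. By Hoeffding's inequality, the sample mean of each deviates in a given direction by more than $\tau$ times its range with probability at most $e^{-2\tau^2N}$. For $C$ large enough, the union of these events has probability at most $e^{-\tau^2N}$. Outside it, averaging \eqref{Pointwise} and using the bounds already proved on the three expectations gives the result.
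\end{proof}

\section{Discussion}\label{Discussion}

Uniqueness theorems usually explain the agreement between learned features by positing a dictionary that generated the data. Thm.~\ref{Entropy} gives an explanation in terms of one learned code alone. If its columns are well distributed and its support has high entropy, then every accurate code of comparable size and sparsity must reproduce most of its features. Conversely, in that regime, two accurate codes of sparsity $k$ can have nothing in common only if $H(S)$ is at most about $\frac{2}{3}k\log m$. Thms.~\ref{Types} and~\ref{Converse} describe the further freedom that a larger dictionary buys, one type of block at a time.

The results have two limitations. The powers of $K$ are large, so the guarantees are asymptotic and allow sparsities only up to a small power of the dimension. Also, $V$ must be small compared with the ambient space. The recovery statement of Cor.~\ref{Cor}, for instance, needs $n$ to exceed $\mb^{3/4}$ by a polynomial factor in $K$. Our theorems therefore do not replace those of \cite{GH19} or \cite{Peng26} when $n$ is close to $2k$, where general position of the coefficients does work that we have not asked of it.

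Several questions remain. We do not know whether an averaged form of Thm.~\ref{Main} holds for sparsities proportional to $n$, or what replaces it for incoherent dictionaries with far more columns than rows. The subspace $V$ is obtained by sampling columns, but the partitions are defined by an exhaustive search, and it would be useful to compute them in time polynomial in $K$. Together with a lower bound on the support entropy, \eqref{EntropyIneq} would certify in advance how much of a learned code its competitors must reproduce; finding efficient lower bounds of this kind is a natural next step.

\section{Appendix}

Two facts about subspaces precede the proof of Lem.~\ref{MainLemma}. In both, $Y, P_1, \ldots, P_r$ are subspaces of a Euclidean space, $D \geq 1$ is an integer with $\dim Y \leq D$, and $P_I := \sum_{i \in I} P_i$. The first fact uses the maximal-volume argument behind Auerbach bases and barycentric spanners \cite{Awerbuch04}. It is what removes all dependence on conditioning.

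\begin{lemma}\label{Spanner}
There is a set $I \subseteq [r]$ with $|I| \leq D$ such that $\|\y\|_{P_I} \leq D\|\y\|_{P_i}$ for all $\y \in Y$ and $i \in [r]$.
\end{lemma}

\begin{proof}
We may assume that $Y \neq \{\mathbf{0}\}$. For $\tau > 0$, put
\begin{align*}
\phi_\tau(\y) := \min_{i} \|\y\|_{P_i} + \tau\|\y\|_2 .
\end{align*}
The set $\{\y \in Y : \phi_\tau(\y) \leq 1\}$ is compact and spans $Y$. Choose from it a basis of $Y$ with the largest absolute determinant. By Cramer's rule, every member of the set has coordinates in $[-1,1]$ in this basis.

Each basis vector is within distance one of some $P_i$. Let $I_\tau$ contain one such index for each basis vector. The triangle inequality and homogeneity give $\|\y\|_{P_{I_\tau}} \leq D\phi_\tau(\y)$ on $Y$. Some set $I$ equals $I_\tau$ along a sequence $\tau \to 0$, and this set has the required property.
\end{proof}

\begin{lemma}\label{Petal}
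If $0 < \eta < 1$ and $r \geq D + D^3/\eta^2$, then there is an index $i$ such that, with $W := P_{[r] \setminus \{i\}}$,
\begin{align*}
\|\y\|_W^2 + \|\z\|_W^2 \leq \frac{1+\eta}{1-\eta}\, \|\y + \z\|_2^2
\end{align*}
for all $\y \in Y$ and $\z \in P_i$.
\end{lemma}

\begin{proof}
Take $I$ from Lem.~\ref{Spanner}, and list the other indices as $i_1, \ldots, i_h$, where $h \geq D^3/\eta^2$. Put $W_0 := P_I$ and $W_a := W_{a-1} + P_{i_a}$. Let $\Pi_a$ be the orthogonal projection onto $W_a \cap W_{a-1}^\perp$. These projections have mutually orthogonal ranges, all contained in $W_0^\perp$.

Let $G$ be an orthonormal basis of the projection of $Y$ onto $W_0^\perp$. Then $\sum_a \sum_{\mathbf{g} \in G} \|\Pi_a\mathbf{g}\|_2^2 \leq D$, so for some $a$ the inner sum is at most $D/h \leq \eta^2/D^2$. Set $i := i_a$. For $\y \in Y$ and $\z \in P_i$, we obtain
\begin{align*}
\|\Pi_a\y\|_2 \leq \frac{\eta}{D}\|\y\|_{W_0} \leq \eta\|\y\|_{P_i} \leq \eta\|\y + \z\|_2 .
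\end{align*}
Let $\y', \z'$ be the projections of $\y, \z$ onto $W_{a-1}^\perp$. Since $\z'$ lies in the range of $\Pi_a$ and $\Pi_a\y' = \Pi_a\y$,
\begin{align*}
2|\langle \y', \z' \rangle| &\leq 2\eta\|\y + \z\|_2\|\z'\|_2 \\
&\leq \eta\|\y + \z\|_2^2 + \eta\|\z'\|_2^2 .
\end{align*}
Consequently,
\begin{align*}
\|\y + \z\|_2^2 &\geq \|\y' + \z'\|_2^2 \\
&\geq (1-\eta)\big(\|\y'\|_2^2 + \|\z'\|_2^2\big) - \eta\|\y + \z\|_2^2 .
\end{align*}
As $W_{a-1} \subseteq W$, we have $\|\y\|_W \leq \|\y'\|_2$ and $\|\z\|_W \leq \|\z'\|_2$. Rearranging completes the proof.
\end{proof}

Distinct sets $X_1, \ldots, X_r$ form a \emph{sunflower} with \emph{kernel} $Z$ if $X_i \cap X_j = Z$ for all $i \neq j$. The theorem of Erd\H{o}s and Rado \cite{Erdos60} states that any family of more than $a!\,(r-1)^a$ sets of size $a \geq 1$ contains a sunflower with $r$ members.

\begin{proof}[Proof of Lem.~\ref{MainLemma}]
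Put $r := 9K^5$ and $\kappa := Kr = 9K^6$. Say that $X$ \emph{resists} a set $\Gamma \subseteq E$ if it does not split from $V$ to $V + \bm{\mathcal{M}}_\Gamma$. A set that resists $\Gamma$ also resists every subset of $\Gamma$. For $2 \leq a \leq K$, let $\mathcal{R}_a(\Gamma)$ be the family of $a$-element sets $X \subseteq \Gamma$ that resist $\Gamma \setminus X$.

We claim that $\mathcal{R}_a(\Gamma)$ contains no sunflower $X_1, \ldots, X_r$ with nonempty kernel $Z$. Suppose that it does. The $X_i$ are distinct and of equal size, so each $X_i \setminus Z$ is nonempty. Let $Y$ and $P_i$ be the projections of $\bm{\mathcal{M}}_Z$ and $\bm{\mathcal{M}}_{X_i \setminus Z}$ onto $V^\perp$. Apply Lem.~\ref{Petal} with $D = K-1$ and $\eta = 1/(3K)$. This is allowed because $r \geq K - 1 + 9K^2(K-1)^3$, and it gives $(1+\eta)/(1-\eta) = \lambda$. For the resulting index $i$, every other set $X_j \setminus Z$ lies in $\Gamma \setminus X_i$. Hence \eqref{Split} holds for $X_i$ with $V' = V + \bm{\mathcal{M}}_{\Gamma \setminus X_i}$, a contradiction.

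Apply the Erd\H{o}s--Rado theorem to the members of $\mathcal{R}_a(\Gamma)$ containing a given element, with that element removed. There are at most $(a-1)!\,r^{a-1} \leq \kappa^{a-1}$ of them. Counting incidences gives
\begin{align}\label{FewResist}
|\mathcal{R}_a(\Gamma)| \leq \tfrac12\kappa^{a-1}|\Gamma| \quad \text{for every } \Gamma .
\end{align}

Now form $\Gamma$ by including each $e \in E$ independently with probability $p_e := \min\{1, 2\kappa w_e\}$, so that $\E|\Gamma| \leq 2\kappa\omega$. Let $|X| = a$. If some $e \in X$ has $p_e = 1$, then $X$ never resists $\Gamma$, since \eqref{Split} holds with $Z = \{e\}$. Otherwise $\Pr[X \subseteq \Gamma] = (2\kappa)^aw^X$, and the event $X \subseteq \Gamma$ is independent of $\Gamma \setminus X$. In either case,
\begin{align*}
&(2\kappa)^a w^X \Pr[X \text{ resists } \Gamma] \\
&\qquad \leq \Pr[X \subseteq \Gamma]\, \Pr[X \text{ resists } \Gamma \setminus X] \\
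&\qquad = \Pr[X \in \mathcal{R}_a(\Gamma)] .
\end{align*}
By \eqref{FewResist}, the sum of the right side over all $a$-element sets is at most $\kappa^a\omega$. The $a$-element sets that resist $\Gamma$ therefore have expected total weight at most $2^{-a}\omega$.

Let $\Omega$ be the total weight of the sets of sizes $2, \ldots, K$ that resist $\Gamma$. We have shown that $\E\,\Omega \leq \omega/2$, and so
\begin{align*}
\E\left[ \frac{|\Gamma|}{4\kappa\omega} + \frac{\Omega}{\omega} \right] \leq 1 .
\end{align*}
Some outcome thus has both $|\Gamma| \leq 4\kappa\omega = 36K^6\omega$ and $\Omega \leq \omega$.
\end{proof}

\end{document}
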